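# The size of regular decision processes specified by rules

Claude

*Autonomous unpublished manuscript*

**Keywords:** Regular decision processes, State complexity, Finite-state controllers, Predictive state representations, Set partitions

## Abstract

A regular decision process (RDP) is specified by rules that refer to the history, and it is solved by taking the product of the rules' automata. We study how far this construction can be improved. Suppose there are $m$ rules, each recognized by a deterministic automaton with at most $n$ states, and exactly one rule applies to every possible history. For fixed $\alpha>0$, $n=\lfloor m^\alpha\rfloor$ and $m\to\infty$, we prove that the worst-case number of states of the smallest equivalent transducer is

$$\Big((1+o(1))\,\frac{n}{e^{\lceil\alpha\rceil}}\Big)^{m}.$$

Thus the saving per rule is a step function of $\alpha$. The upper bound comes from a new inequality for counting set partitions; the inequality of Kane, Tao and Ivanisvili gives $\alpha$ in place of $\lceil\alpha\rceil$. For fixed $n\ge3$ we determine the base of the exponential growth in $m$ up to an additive constant, and for fixed $m$ we determine the exponent of $n$. The lower bounds also hold for equivalent POMDPs, for predictive state representations and for exactly optimal controllers. Finally, a process of linear dimension $D$ with only $m$ distinct one-step behaviors is an RDP with at most $m^{D-1}$ states, and this bound is attained.

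## 1. Introduction

Regular decision processes [1,2] let a designer describe dependence on the past one case at a time. A pump may behave in one way if it has never failed, in a second way if it has been serviced since its last failure, and in a third way otherwise. Each case is a regular language of histories, and each may be recognized by a small automaton. To solve the process, however, one needs a single transducer that tracks all the cases together. Its states are the states of the equivalent MDP and the memory of the optimal controller. Their number is also one of the parameters that govern the cost of learning the process [3].

Brafman and De Giacomo obtain this transducer as the product of the automata for the cases [1, Lemmas 2.2 and 5.4], and they point out that the product is exponential in the number of cases. With $m$ automata of $n$ states each, it has $n^m$ states. But these automata are not independent: after every history exactly one of them accepts. For two cases this reduces $n^2$ to $n$. We ask how much it saves in general.

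Let $S(m,n)$ be the number of states needed in the worst case. Our main result (Theorem 3.11) is that, for every fixed real $\alpha>0$,

$$\lim_{m\to\infty}\frac{S(m,n)^{1/m}}{n}=e^{-\lceil\alpha\rceil}\qquad\text{when } n=\lfloor m^\alpha\rfloor .$$

So one can always save a factor of about $e$ per rule when $0<\alpha\le1$, a factor of about $e^2$ per rule when $1<\alpha\le2$, and so on. In the worst case one can save no more. We also treat the two extreme regimes:

| Regime | Worst-case size | Theorem |
|---|---|---|
| $n=\lfloor m^\alpha\rfloor$, $m\to\infty$ | $\big((1+o(1))\,n/e^{\lceil\alpha\rceil}\big)^m$ | 3.11 |
| $n\ge3$ fixed, $m\to\infty$ | $S(m,n)^{1/m}$ has all its limit points within $2/e$ of $(n+\frac12\ln n)/e$ | 3.12 |
| $m\ge2$ fixed, $n\to\infty$ | $n^{m/p_m-o(1)}$, where $p_m=\log_m\frac{m^m}{(m-1)^{m-1}}$ | 3.13 |

For three rules, the exponent in the last line is $1.7259\ldots$

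The problem is closely related to counting the ways of partitioning a set when the $j$-th part must come from a given family. The best general bound we know for that problem is due to Kane and Tao [4] and Ivanisvili [5]. Their inequality supplies the upper bound in the last line of the table, where our contribution is the connection to RDPs. In the first line it gives only $e^{-\alpha}$ per rule. Our bound is smaller by a factor exponential in $m$ for every non-integer $\alpha$, and it is sharp for the partition problem too (Corollary 3.14).

The lower bounds cannot be avoided by changing the model. They hold for every equivalent POMDP and linear predictive state representation, and for every optimal finite-state controller, even a randomized one.

Section 2 gives background and reviews earlier work. Section 3 proves the bounds. Section 4 considers other models, and shows that finite linear dimension and finitely many one-step behaviors together force regularity. Section 5 treats factored RDPs, and Section 6 concludes.

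## 2. Background and related work

We recall the models we need, and then earlier work on decomposed transducers and on counting partitions. Throughout, $[m]=\{1,\dots,m\}$, and DFA means a complete deterministic finite automaton.

### 2.1. Non-Markovian and regular decision processes

A *non-Markovian decision process* (NMDP) has a finite set $A$ of actions and a finite set $O$ of observations. A *history* is a sequence $h\in(A\times O)^*$. Executing $a$ after $h$ yields the reward $r(h,a)$, and it yields the observation $o$ with probability $tr(h,a,o)$. If $a$ is not applicable after $h$, we set $tr(h,a,o)=0$ for all $o$. The *law* at $h$ is the table

$$\lambda(h)=\big(tr(h,a,o),\,r(h,a)\big)_{a\in A,\,o\in O}.$$

The process is an *RDP* if $\lambda$ takes finitely many values, each on a regular set of histories [1]. Policies are evaluated by their expected discounted reward, with a discount factor in $(0,1)$.

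For $t\in(A\times O)^*$, define $\Pr(t\mid h)$ by $\Pr(\epsilon\mid h)=1$ and $\Pr(tao\mid h)=\Pr(t\mid h)\,tr(ht,a,o)$. A history $h$ is *possible* if $\Pr(h\mid\epsilon)>0$. We identify processes whose laws agree on all possible histories.

Two possible histories $h,h'$ are *equivalent* if $\Pr(t\mid h)=\Pr(t\mid h')$ for every $t$, and $\lambda(ht)=\lambda(h't)$ whenever this probability is positive. The *size* of the process is the number of equivalence classes.

The size is the least number of states of a transducer that outputs $\lambda(h)$ on every possible history $h$. Indeed, equivalence is preserved by possible extensions, so the classes form such a transducer. Conversely, two possible histories that reach the same state of such a transducer are equivalent, by induction on the length of $t$.

### 2.2. Linear dimension

Consider the matrix with one row for each possible history $h$, and with columns $\Pr(t\mid h)$ and $\Pr(t\mid h)\,r(ht,a)$ for all $t$ and $a$. Its rank is the *linear dimension* of the process. Two possible histories are equivalent exactly when their rows are equal.

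The columns of the first kind form the system-dynamics matrix. Its rank is the number of core tests of a minimal linear predictive state representation (PSR) [6,7]. A POMDP with $D$ states has linear dimension at most $D$, since every row is a convex combination of the $D$ rows obtained by starting in a single state.

### 2.3. Decomposed transducers

For unrelated DFAs, the product construction is optimal for Boolean operations; see Davies [8]. Moerman [9] uses decompositions of the output to speed up the learning of transducers. Koenders and Moerman [10] consider one component for each output value and recover the machine by a product. This is essentially the decomposition in the definition of an RDP, so our results also measure how much such a decomposition can compress a machine.

### 2.4. Counting partitions

Let $\mathcal F_1,\dots,\mathcal F_m$ be families of subsets of a finite set $U$. An *exact cover* is a tuple $(X_1,\dots,X_m)$ of pairwise disjoint sets with union $U$ and with $X_j\in\mathcal F_j$. The number of exact covers is at most $\prod_j|\mathcal F_j|^{1/p_m}$. This follows by induction on $|U|$ from the next inequality. Kane and Tao [4] proved it for $m=3$ and sketched the general case, and Ivanisvili [5] proved it for all $m$.

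**Theorem 2.1** ([4,5]). *Let $m\ge2$ and $p=p_m=\log_m\big(m^m/(m-1)^{m-1}\big)$. For all nonnegative reals $x_j,y_j$,*

$$\sum_{i=1}^m x_i\prod_{j\ne i}y_j\;\le\;\prod_{j=1}^m\big(x_j^p+y_j^p\big)^{1/p}.$$

Kane and Tao use partitions into equal parts to show that their exponent is sharp. Our examples turn such partitions into automata.

When all the sets are singletons and $|U|=m$, the number of exact covers is a permanent. Brégman's theorem [11] bounds it by $(n!)^{m/n}$ for families of size $n$. Huber [12] and Huber and Law [13] gave slightly weaker bounds that can be proved by expanding one column at a time; the bound in [13] is $\big((n+\frac12\ln n+e-1)/e\big)^m$. Our Lemma 3.9 builds on their method, and Theorem 3.12 extends this bound beyond singletons.

Factors of the form $n/e^d$ occur in the entropy bounds of Linial and Luria [14] for high-dimensional permutations, and of Luria [15] for perfect matchings in regular uniform hypergraphs with small codegrees. There, $d$ is fixed by the assumed size of the edges. We assume nothing about the sizes or the overlaps of the sets, and $d$ is determined by $m$ and $n$ alone.

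## 3. The size of an RDP specified by rules

We first define the quantity of interest. We then construct large examples, give a method for upper bounds, and match the two.

### 3.1. Rule sets

**Definition 3.1.** A *rule set* for an NMDP $M$ is a list $(B_1,\dots,B_m)$ of DFAs over $A\times O$ such that every possible history is accepted by exactly one of them. A finite collection of rule sets *governs* $M$ if the law at a possible history is determined by which member of each rule set accepts it.

An *$(m,n)$-RDP* is a process governed by a single rule set of $m$ DFAs, each with at most $n$ states. $S(m,n)$ is the largest size of an $(m,n)$-RDP, over all finite action and observation sets.

Some of the DFAs may accept nothing. The rules need to be exclusive and exhaustive only on possible histories, so they may rely on invariants of the domain. In the examples for our lower bounds on $S(m,n)$, they are exclusive and exhaustive on all histories.

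**Example 3.2.** A dealer holds twelve cards in a known initial order: four red, four green and four blue. In each round the agent guesses the color of the top card, earns 1 if it is right, and is told the color. The dealer then tosses a coin in full view. On heads, the top card moves to the bottom. On tails, the top two cards are exchanged.

There is one rule for each color. The DFA for "the top card is red" needs only the positions of the red cards, so it has $\binom{12}{4}=495$ states. The full product has $495^3>10^8$ states. Since two rules determine the third, $495^2=245{,}025$ states suffice. The actual size is the number of color sequences, $12!/(4!)^3=34{,}650$. Theorem 3.13 shows that every $(3,495)$-RDP has size below $45{,}000$.

### 3.2. Large processes with small rules

The example can be repeated with any function $f:\Sigma^*\to[m]$ in place of the top color. The *guessing process* $M_f$ has $A=[m]$ and $O=\Sigma\times[m]$. Let $w(h)$ be the word formed by the $\Sigma$-components of the observations in $h$, and let $j=f(w(h))$. After $h$, action $j$ earns 1 and all other actions earn 0. Whatever the action, the next observation is $(\sigma,j)$, with $\sigma$ uniform in $\Sigma$. If every $f^{-1}(j)$ has a DFA with at most $n$ states, then $M_f$ is an $(m,n)$-RDP.

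Given a word $\sigma_1\cdots\sigma_L$, the *signature* of $w\in\Sigma^*$ is

$$\big(f(w),\,f(w\sigma_1),\,\dots,\,f(w\sigma_1\cdots\sigma_{L-1})\big).$$

We call $f$ *$N$-readable* if, for some word $\sigma_1\cdots\sigma_L$, there are words $w_1,\dots,w_N$ with distinct signatures.

**Lemma 3.3.** *If $f$ is $N$-readable, then the system-dynamics matrix of $M_f$ has rank at least $N$. In particular, $M_f$ has size at least $N$.*

**Proof.** Choose a possible history $h_i$ with $w(h_i)=w_i$. Let $(j_1,\dots,j_L)$ be the signature of $w_i$. Let $t_i$ be the sequence that always uses action 1 and has the observations $(\sigma_1,j_1),\dots,(\sigma_L,j_L)$. Then $\Pr(t_i\mid h_{i'})$ equals $|\Sigma|^{-L}$ if $i=i'$, and 0 otherwise. So the matrix has a nonsingular diagonal submatrix of order $N$. $\square$

To obtain readable functions, we use many decks and let each color appear in only a few of them.

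**Lemma 3.4.** *Let $d,s,q\ge1$ and $k_1,\dots,k_q\ge2$ be integers with $\sum_i k_i\le m$. There is an $N$-readable function $f:\Sigma^*\to[m]$ with $|\Sigma|=2dq$ and*

$$N=\prod_{i=1}^q\Big(\frac{(k_is)!}{(s!)^{k_i}}\Big)^d,$$

*such that every $f^{-1}(j)$ has a DFA with at most $\max_i\binom{k_is}{s}^d(1+d/k_i)$ states. For $s=1$, this is at most $(1+\max_ik_i)^d$.*

**Proof.** Choose disjoint teams of $k_1,\dots,k_q$ colors from $[m]$. Each team owns $d$ decks, and each of these decks contains $s$ cards of each color of the team. Fix an initial order for every deck.

There are two letters for each deck. One *rotates* it, moving the top card to the bottom. The other *swaps* its top two cards. Let $f(w)$ be the top color, after executing $w$, of the deck moved last. For the empty word, use the first deck.

Rotation and swap generate all permutations of a deck. Since this group is finite, each permutation is produced by a word in these two letters. Hence all $N$ joint arrangements of colors are reachable. Consider the word that rotates each deck through a full cycle, followed by one arbitrary letter. The signature of $w$ under this word lists the color of every card in the arrangement reached by $w$. So $f$ is $N$-readable.

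Let $j$ belong to a team of size $k$, and put $K=\binom{ks}{s}$. The DFA for $f^{-1}(j)$ stores the positions of color $j$ in its $d$ decks, and a flag saying whether the current value of $f$ is $j$. Each letter determines how to update both. There are $K^d$ states with the flag off. The flag can be on only if $j$ is on top of one of its decks, which gives at most $dK^d/k$ further states. A color outside all teams needs one state.

Finally, for $s=1$ we have $K=k$ and $k^d+dk^{d-1}\le(k+1)^d$. $\square$

### 3.3. Splitting a set of histories

Our upper bounds repeatedly split a set of histories according to what happens after a common continuation. The rules are constrained only on possible histories, so this continuation must be possible after every member of the set.

**Lemma 3.5.** *Let $W$ be a set of at least two pairwise inequivalent possible histories of an NMDP. There is a sequence $t$ such that $\Pr(t\mid h)$ has the same positive value for all $h\in W$, while $\lambda(ht)$ is not the same for all $h\in W$.*

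**Proof.** Suppose there is no such $t$. We show by induction on the length of $t$ that $\Pr(t\mid h)$ is constant on $W$. This holds for the empty sequence. If the constant for $t$ is zero, then it is zero for $tao$. If it is positive, then $\lambda(ht)$ is constant on $W$ by our supposition, and hence so is $\Pr(t\mid h)\,tr(ht,a,o)$.

Thus all these probabilities agree on $W$, and the laws agree wherever the probabilities are positive. So the members of $W$ are equivalent, a contradiction. $\square$

A split divides the states of the $j$-th automaton into $a_j$ states that accept the continuation and $b_j$ states that reject it. The next definition gives the inequality needed for the induction.

**Definition 3.6.** An *$m$-weight* is a nondecreasing function $c:\{0,1,2,\dots\}\to[0,\infty)$ with $c(0)=0$ and $c(1)=1$ such that, for all nonnegative integers $a_j,b_j$,

$$\sum_{i=1}^m c(a_i)\prod_{j\ne i}c(b_j)\;\le\;\prod_{j=1}^m c(a_j+b_j).\tag{1}$$

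By Theorem 2.1, $c(n)=n^{1/p_m}$ is an $m$-weight for $m\ge2$. In particular, $\sqrt n$ is a 2-weight.

**Lemma 3.7.** *Let $M$ be governed by finitely many rule sets. For each rule set, of length $m$ say, choose an $m$-weight. For an automaton $B$ in that rule set, denote this weight by $c_B$ and the number of states of $B$ by $|B|$. Then the size of $M$ is at most $\prod_B c_B(|B|)$, where the product ranges over all members of all rule sets.*

*In particular, $S(m,n)\le c(n)^m$ for every $m$-weight $c$.*

**Proof.** Let $W$ be a finite nonempty set of pairwise inequivalent possible histories. For each $B$, let $Y_B$ be a set of states of $B$ that includes all the states reached by members of $W$. We prove

$$|W|\le\prod_B c_B(|Y_B|)$$

by induction on $|W|$. If $|W|=1$, every $Y_B$ is nonempty and every factor is at least 1.

Otherwise, take $t$ from Lemma 3.5. The histories $ht$, for $h\in W$, are all possible, and their laws are not all equal. So there is a rule set $(B_1,\dots,B_m)$ in which they are not all accepted by the same member. Let $c$ be its weight, and let

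$$W_i=\{h\in W: B_i\text{ accepts }ht\}.$$

These sets partition $W$, and each is a proper subset of $W$.

Let $a_j$ be the number of states in $Y_{B_j}$ from which $B_j$ accepts $t$, and let $b_j=|Y_{B_j}|-a_j$. A history in $W_i$ takes $B_i$ to one of its $a_i$ states. It takes every $B_j$ with $j\ne i$ to one of its $b_j$ states. Let $P$ be the product of the factors of the other rule sets. The induction hypothesis gives

$$|W_i|\le P\,c(a_i)\prod_{j\ne i}c(b_j),$$

which also holds if $W_i$ is empty. Summing over $i$ and using (1) completes the induction. $\square$

In the usual case, no new algorithm is needed to meet this bound.

**Observation 3.8.** *Suppose $B_1,\dots,B_m$ are minimal DFAs whose languages partition $(A\times O)^*$. Then their product has at most $\prod_jc(|B_j|)$ reachable states, for every $m$-weight $c$.*

To see this, apply Lemma 3.7 to the process whose observations are uniform and whose reward is the index of the accepting automaton. Every history is possible. By minimality, histories that reach different states of the product are inequivalent.

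### 3.4. A weight with steps

Inequality (1) involves $2m$ variables. We reduce it to an inequality in two variables that allows each automaton a small additive error. For $0<\tau\le1$, put

$$\eta_\tau=(1-\tau)e^\tau,\qquad F_\tau(v)=\begin{cases}e^\tau v&\text{if }0\le v\le\tau,\\ e^v-\eta_\tau&\text{if }v\ge\tau.\end{cases}$$

The line $e^\tau v$ is tangent to $e^v-\eta_\tau$ at $v=\tau$. Hence $F_\tau$ is convex, $F_\tau(0)=0$, and $0\le F_\tau(v)\le e^v-\eta_\tau$ for all $v\ge0$.

**Lemma 3.9.** *Let $c$ be nondecreasing, with $c(0)=0$ and $c(1)=1$. Suppose that, for some $\tau\in(0,1]$ and all integers $a,b\ge1$,*

$$\frac{c(a)}{c(b)}\;\le\;F_\tau\Big(\ln\frac{c(a+b)}{c(b)}\Big)+\frac{\eta_\tau}{m}.\tag{2}$$

*Then $c$ is an $m$-weight.*

**Proof.** If some $b_j$ is zero, only the term $i=j$ on the left of (1) can be nonzero, and (1) follows from monotonicity.

Otherwise, put $v_j=\ln\big(c(a_j+b_j)/c(b_j)\big)\ge0$. Note that (2) also holds for $a=0$. A convex function on $[0,\infty)$ that vanishes at 0 is superadditive. Therefore

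$$\sum_j\frac{c(a_j)}{c(b_j)}\le\sum_jF_\tau(v_j)+\eta_\tau\le F_\tau\Big(\sum_jv_j\Big)+\eta_\tau\le e^{\sum_jv_j}.$$

Multiplying by $\prod_jc(b_j)$ gives (1). $\square$

We can now explain where the steps come from. When an automaton is the one that accepts, its set of candidate states shrinks. We will see that (2) lets us charge it a factor of almost $e$ on that occasion. A split that shrinks the set by much more than a factor $m$ contributes so little that the additive error pays for it. Apart from such splits, an automaton with many more than $m^{d-1}$ candidate states has to be charged $d$ times before one state remains. The following weight implements this accounting.

**Lemma 3.10.** *Let $m,d\ge1$ be integers and let $0<\delta\le e^{-(d+2)}$. There is an $m$-weight $c$ such that*

$$c(n)=n\,e^{-d(1-4\delta)}\qquad\text{for all } n\ge e^{d/\delta}m^{d-1}.$$

**Proof.** Put $\Lambda=\ln m+1/\delta$. For $y\ge0$, define

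$$\varphi(y)=\sum_{i=0}^{d-1}\min\big\{1-4\delta,\ \delta\max\{0,\,y-i\Lambda\}\big\}.$$

The $i$-th summand rises with slope $\delta$ on an interval that starts at $i\Lambda$ and has length less than $1/\delta\le\Lambda$. These intervals are disjoint. This gives three properties.

- (a) $\varphi(0)=0$, $0\le\varphi\le d$, and $\varphi$ is nondecreasing with slope at most $\delta$.
- (b) $\varphi$ increases by at most $1-4\delta$ on any interval of length at most $\Lambda$. Indeed, its derivative is bounded by a nonnegative $\Lambda$-periodic function whose integral over a period is $1-4\delta$.
- (c) $\varphi(y)=d(1-4\delta)$ for $y\ge(d-1)\Lambda+1/\delta=\ln(e^{d/\delta}m^{d-1})$.

Set $c(0)=0$ and $c(z)=z\,e^{-\varphi(\ln z)}$ for real $z\ge1$. By (c), $c$ has the required values. By (a), $c(1)=1$, $c(z)\le z$, and, outside finitely many points,

$$c'(z)\ge(1-\delta)e^{-d}.\tag{3}$$

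In particular, $c$ is increasing.

We verify (2) with $\tau=1-\delta$. Write $F=F_\tau$ and $\eta=\eta_\tau=\delta e^{1-\delta}$. Then

$$\delta\le\eta\le e\delta\le e^{-(d+1)}\le(1-\delta)e^{-d}.\tag{4}$$

Fix $a,b\ge1$, and put

$$x=\frac ab,\qquad u=\frac{c(a)}{c(b)}=x\,e^{\varphi(\ln b)-\varphi(\ln a)},\qquad v=\ln\frac{c(a+b)}{c(b)}.$$

We must show that $u\le F(v)+\eta/m$.

Suppose first that $v\ge\tau$. By (3) and (4), $c(a+b)-c(a)\ge\eta b\ge\eta\,c(b)$. Dividing by $c(b)$ gives $u\le e^v-\eta=F(v)$.

Now suppose that $v<\tau$. By (a), $v\ge(1-\delta)\ln(1+x)$. Hence $\ln(1+x)<1$, that is, $x<e-1$. Since $1-\delta\ge e^{-2\delta}$, we also have

$$F(v)=e^{1-\delta}v\ge e^{1-3\delta}\ln(1+x).\tag{5}$$

There are three ranges for $x$.

1. Let $x\le e^{-\Lambda}$. By (a), $u\le e^de^{-1/\delta}/m$. Since $e^d\le1/\delta$ and $e^{-1/\delta}\le\delta^2$, we get $u\le\delta/m\le\eta/m$.

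2. Let $e^{-\Lambda}<x\le\delta$. Then $0<\ln b-\ln a<\Lambda$, so (b) gives $u\le xe^{1-4\delta}$. Also $\ln(1+x)\ge x/(1+x)\ge xe^{-\delta}$. By (5), $F(v)\ge xe^{1-4\delta}\ge u$.

3. Let $\delta<x<e-1$. Since $\delta\le e^{-3}$, both $3\delta$ and $\delta\ln(1/\delta)$ are below $0.15$. By (a), $u\le xe^{\delta\ln(1/\delta)}<1.2x$. By concavity, $\ln(1+x)\ge x/(e-1)$. So (5) gives $F(v)\ge xe^{0.85}/(e-1)>1.3x>u$.

Thus (2) holds, and Lemma 3.9 applies. $\square$

### 3.5. The worst-case size

**Theorem 3.11.** *Fix an integer $d\ge1$. Let $m\to\infty$, and let $n=n(m)$ satisfy $n/m^{d-1}\to\infty$. Suppose that either $n/m^d\to0$ or $n=m^d$. Then*

$$S(m,n)=\Big((1+o(1))\,\frac n{e^d}\Big)^m.$$

*In particular, this holds with $d=\lceil\alpha\rceil$ when $n=\lfloor m^\alpha\rfloor$ for a fixed real $\alpha>0$. The upper bound needs only the assumption $n/m^{d-1}\to\infty$.*

**Proof.** Fix $\delta\in(0,e^{-(d+2)}]$. For large $m$ we have $n\ge e^{d/\delta}m^{d-1}$, so Lemmas 3.7 and 3.10 give $S(m,n)^{1/m}\le ne^{-d(1-4\delta)}$. Since $\delta$ can be arbitrarily small, the upper bound follows.

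For the lower bound we use Lemmas 3.3 and 3.4 with $s=1$ and with teams of size at most $k=\lfloor n^{1/d}\rfloor-1$. The automata then have at most $(k+1)^d\le n$ states.

If $n=m^d$, take one team of size $m-1$. Then $N=((m-1)!)^d=\big((1+o(1))\,n/e^d\big)^m$.

If $n/m^d\to0$, then $k\to\infty$ and $k=o(m)$. Divide all $m$ colors as evenly as possible into $\lceil m/k\rceil$ teams. All team sizes $k_i$ lie between $(1-o(1))k$ and $k$. Since $k_i!\ge(k_i/e)^{k_i}$ and $k^d=(1-o(1))n$,

$$N=\prod_i(k_i!)^d\ge\prod_i\Big(\frac{k_i}{e}\Big)^{dk_i}=\Big((1-o(1))\,\frac n{e^d}\Big)^m.\qquad\square$$

On the first step, where the rules are numerous and small, a different weight gives more precise information.

**Theorem 3.12.** *For all $m,n\ge1$,*

$$S(m,n)\le\Big(\frac{n+\frac12\ln n+e-1}{e}\Big)^m.$$

*For every fixed $n\ge3$,*

$$\liminf_{m\to\infty}S(m,n)^{1/m}\ge\frac{n+\frac12\ln n-2}{e}.$$

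**Proof.** We use $\tau=1$, so that $\eta_\tau=0$, and choose $c$ to make (2) an equality when $a=1$. That is,

$$c(0)=0,\qquad c(1)=1,\qquad c(b+1)=c(b)\exp\Big(\frac1{e\,c(b)}\Big)\quad(b\ge1).$$

For $b\ge1$, the increment $c(b+1)-c(b)$ equals $\sum_{i\ge1}e^{-i}c(b)^{1-i}/i!$. It therefore lies between $1/e$ and $e^{1/e}-1<0.45$.

To verify (2), fix $a,b\ge1$ and put $y=c(a+b)/c(b)$. If $y\ge e$, then $F_1(\ln y)=y\ge c(a)/c(b)$.

Suppose that $y<e$, so that $F_1(\ln y)=e\ln y$. Put $y_1=c(b+1)/c(b)$. Then $y_1\le y$, $y_1\le e^{1/e}$ and $c(b)\,e\ln y_1=1$. The slope of a chord of a concave function does not increase when an endpoint moves to the right. Comparing with the chord from $e^{1/e}$ to $e$ gives

$$e\ln y-e\ln y_1\ge\frac{e-1}{e-e^{1/e}}\,(y-y_1)\ge1.3\,(y-y_1).$$

Hence

$$c(b)\,e\ln y\ge1+1.3\big(c(a+b)-c(b+1)\big)\ge1+\frac{1.3}e(a-1)\ge1+0.45(a-1)\ge c(a).$$

So $c$ is an $m$-weight for every $m$.

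It remains to estimate $g_n=e\,c(n)$. We have $g_1=e$ and $g_{n+1}=g_ne^{1/g_n}\ge g_n+1$, so $g_n\ge n+e-1$. Using $i!\ge2\cdot3^{i-2}$ for $i\ge2$,

$$g_{n+1}\le g_n+1+\frac1{2g_n-2/3}\le g_n+1+\frac1{2(n+1)}.$$

Summing gives $g_n\le n+\frac12\ln n+e-1$. Lemma 3.7 now gives the upper bound.

For the lower bound, use Lemmas 3.3 and 3.4 with $d=s=1$ and $\lfloor m/k\rfloor$ teams of size $k=n-1$. This gives $S(m,n)\ge(k!)^{\lfloor m/k\rfloor}$. Since $k!\ge\sqrt k\,(k/e)^k$,

$$(k!)^{1/k}\ge\frac ke\,e^{(\ln k)/(2k)}\ge\frac{k+\frac12\ln k}e\ge\frac{n+\frac12\ln n-2}e.\qquad\square$$

At the other extreme, the weight supplied by Theorem 2.1 gives the right exponent.

**Theorem 3.13.** *For all $m\ge2$ and $n\ge1$, we have $S(m,n)\le n^{m/p_m}$. For fixed $m\ge2$ and $n\to\infty$, we have $S(m,n)=n^{m/p_m-o(1)}$.*

**Proof.** The upper bound is Lemma 3.7 with $c(n)=n^{1/p_m}$.

For the lower bound, use Lemmas 3.3 and 3.4 with one team of $m$ colors and one deck. Take the largest $s$ with $2\binom{ms}s\le n$. By Stirling's formula, $\binom{ms}s=m^{(p_m+o(1))s}$, and hence $n=m^{(p_m+o(1))s}$. Likewise, $N=(ms)!/(s!)^m=m^{(m-o(1))s}$. $\square$

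The new weights also apply to the problem of Section 2.4.

**Corollary 3.14.** *Fix $\alpha>0$, and let $n=\lfloor m^\alpha\rfloor$ with $m\to\infty$. The largest number of exact covers of a finite set by $m$ families of at most $n$ sets each is $\big((1+o(1))\,n/e^{\lceil\alpha\rceil}\big)^m$.*

**Proof.** We claim that there are at most $\prod_jc(|\mathcal F_j|)$ exact covers, for every $m$-weight $c$. This is clear when $U$ is empty. Otherwise, choose an element of $U$. Let $a_j$ members of $\mathcal F_j$ contain it, and let $b_j$ members avoid it. By induction on $|U|$, at most $c(a_i)\prod_{j\ne i}c(b_j)$ exact covers place it in the $i$-th part. Now (1) proves the claim, and Lemma 3.10 gives the upper bound.

For the lower bound, let $U$ be the set of all card positions in the proof of Theorem 3.11. Let $\mathcal F_j$ consist of the sets of positions that color $j$ can occupy; for an unused color, $\mathcal F_j=\{\emptyset\}$. Each family has at most $n$ members, and each of the $N$ arrangements is a different exact cover. $\square$

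For comparison, $p_m=1+(1+o(1))/\ln m$. So in this regime the bound $n^{m/p_m}$ of [4,5] equals $\big((1+o(1))\,n/e^\alpha\big)^m$.

### 3.6. Rules over a fixed alphabet

In Lemma 3.4 the alphabet grows with the number of decks. The steps do not depend on this.

**Theorem 3.15.** *Fix $\alpha>0$, and let $n=\lfloor m^\alpha\rfloor$ with $m\to\infty$. There are $N$-readable functions $f:\Sigma^*\to[m]$ with $|\Sigma|=5$ and $N=\big((1+o(1))\,n/e^{\lceil\alpha\rceil}\big)^m$, such that every $f^{-1}(j)$ has a DFA with at most $n$ states.*

**Proof.** The idea is to move all decks at once and to select a deck by a binary address. Only the automata whose color is on top need to read the address.

Let $m$ be large, and put $d=\lceil\alpha\rceil$, $k=\lfloor n^{1/d}\rfloor-\lceil\ln^2m\rceil$ and $q=\lfloor m/k\rfloor$. Take $q$ teams of $k$ colors, with $d$ decks per team and one card of each team color in each deck. The first letter rotates all decks, and the second swaps the top two cards of all decks. The third applies a permutation $\pi_i$ to the positions of deck $i$, where the $\pi_i$ are distinct. This is possible because $dq\le k!$. The last two letters, 0 and 1, move no cards.

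Let $\ell=\lceil\log_2(dq)\rceil$. Assign the binary words of length $\ell$ to the decks so that each deck has one or two addresses. If the longest binary suffix of $w$ has length $\ell$, let $f(w)$ be the top color of the deck it addresses. Otherwise, let $f(w)$ be the top color of the first deck.

The DFA for a color stores its $d$ positions. If one of them is the top position, it stores two more items. The first is the length of the current binary suffix, capped at $\ell+1$. The second is the suffix itself, as long as it is a prefix of an address of one of the color's decks. Positions change only on letters that also reset the suffix, so this information can be maintained. The number of states is

$$k^d+O(k^{d-1}\ln m)\le(k+\lceil\ln^2m\rceil)^d\le n.$$

Next we count reachable arrangements. Let $\Gamma$ be the finite group generated by the first three letters; each of its elements is produced by a word. By the first two letters, $\Gamma$ can apply any one permutation to all decks simultaneously. Fix a deck $i$. For $i'\ne i$, let $H_{i'}$ be the normal subgroup of $\Gamma$ that acts trivially on deck $i'$. It contains the third letter followed by the simultaneous application of $\pi_{i'}^{-1}$, and this element moves deck $i$. So the action of $H_{i'}$ on deck $i$ is a nontrivial normal subgroup of the symmetric group. Since $k\ge5$, it contains the alternating group.

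The alternating group equals its own commutator subgroup, and $[H,H']\subseteq H\cap H'$ for normal subgroups $H,H'$. Hence, if the actions of $H$ and $H'$ on deck $i$ contain the alternating group, so does the action of $H\cap H'$. Intersecting all the $H_{i'}$ shows that $\Gamma$ can apply any even permutation to deck $i$ alone. So at least $N=(k!/2)^{dq}$ arrangements are reachable.

To read them, take the word that, for each deck in turn, repeats $k$ times a rotation followed by an address of that deck. Append one more letter. Distinct arrangements have distinct signatures under this word.

Finally, $N=\big((1+o(1))\,n/e^d\big)^{kq}$. If $\alpha$ is an integer, then $m-kq=\lceil\ln^2m\rceil$. Otherwise, $m-kq<k\le m^{\alpha/d}$ with $\alpha/d<1$. In both cases $(m-kq)\ln n=o(m)$, which gives the stated value of $N$. $\square$

## 4. Relations to other models

An RDP can be viewed as a POMDP or as a PSR [1, Section 4], and one might hope that these more general models describe it more compactly. One might also hope that an optimal controller needs less memory than the full transducer. Our examples rule out both.

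A *finite-state controller* chooses its action as a function of its memory state. It updates that state as a function of the old state, the action and the observation. We allow both functions, and the initial state, to be randomized.

**Theorem 4.1.** *Let $f$ be $N$-readable. Every POMDP equivalent to $M_f$ has at least $N$ states, every equivalent linear PSR has at least $N$ core tests, and every optimal finite-state controller for $M_f$ has at least $N$ memory states. Consequently, the lower bounds of Theorems 3.11–3.13 hold for each of these three measures.*

**Proof.** The first two claims follow from Lemma 3.3 and Section 2.2.

For the third, note that the agent can earn 1 in every round. So an optimal controller guesses correctly with probability 1 in every round. Let $w_1,\dots,w_N$ have distinct signatures under $\sigma_1\cdots\sigma_L$. Let $h_i$ be the possible history with $w(h_i)=w_i$ in which all guesses are correct. It has positive probability under the controller. Choose a memory state $z_i$ that has positive probability given $h_i$.

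Suppose that $z_i=z_{i'}$ for some $i\ne i'$. Let $l$ be the first position at which the two signatures differ. After either history, the next $l-1$ letters are $\sigma_1,\dots,\sigma_{l-1}$ with positive probability, independently of the controller's choices. In that event the controller starts from the same memory state and receives the same observations in both cases. So its next action has the same distribution in both cases. But the correct guesses differ, a contradiction. $\square$

Lemma 3.5 also gives a result in the opposite direction. The definition of an RDP makes two demands: that there be finitely many laws, and that each apply on a regular set. For processes of finite linear dimension, the second follows from the first.

The qualitative statement is close to the characterization of determinizable weighted automata by Bell and Smertnig [16]. The argument below is elementary and gives the exact bound.

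**Theorem 4.2.** *An NMDP of linear dimension at most $D$ that has at most $m$ distinct laws on its possible histories is an RDP of size at most $m^{D-1}$. This bound is attained for all $m,D\ge2$.*

**Proof.** Let $W$ be a finite nonempty set of pairwise inequivalent possible histories. Let $k$ be the dimension of the affine hull of their rows in the matrix of Section 2.2. We show that $|W|\le m^k$, by induction on $|W|$. This is clear if $|W|=1$.

Otherwise, take $t$ from Lemma 3.5, and divide $W$ into at most $m$ parts according to $\lambda(ht)$. Some entry of $\lambda(ht)$, either $tr(ht,a,o)$ or $r(ht,a)$, is not constant on $W$. Its product with $\Pr(t\mid h)$ is a column of the matrix. Since $\Pr(t\mid h)$ is a positive constant on $W$, this column is constant on each part but not on $W$. So the rows of each part have an affine hull of dimension at most $k-1$, and $|W|\le m\cdot m^{k-1}$.

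Every row has the entry $\Pr(\epsilon\mid h)=1$, so $k\le D-1$. Hence there are at most $m^{D-1}$ equivalence classes. They form a finite transducer for $\lambda$, so the process is an RDP.

For tightness, take a register $(x_1,\dots,x_{D-1})\in\{0,\dots,m-1\}^{D-1}$, initially zero. The action $push_v$, for $0\le v<m$, replaces it by $(x_2,\dots,x_{D-1},v)$ and yields the observation 0. The action $read$ yields 1 with probability $x_1/m$ and 0 otherwise, and it resets the register to zero. All rewards are zero.

There are $m$ laws. In any continuation $t$, only the first $read$ can depend on the present register. So $\Pr(t\mid h)$ is an affine function of the register, and the linear dimension is at most $D$. All $m^{D-1}$ contents are reachable. Any two are distinguished by pushing a cell where they differ to the front and reading it. $\square$

Brafman and De Giacomo suggest variants of RDPs based on context-free properties of the history [1, Section 6]. Theorem 4.2 places a limit on such variants. As long as they keep finitely many laws, every finite-state POMDP that they represent exactly is already an RDP.

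## 5. Factored RDPs

In a factored RDP [1, Definition 5.2], the observations are the truth assignments to a set $\mathbb P_O$ of propositions. Each action has its own list of mutually exclusive temporal formulas. The formula that holds determines which propositions the action affects and the distribution of their new values. The other propositions keep their values, which are initially false. If no formula holds, the action is not applicable. The reward is the sum of the values attached to the reward formulas that hold.

**Theorem 5.1.** *Consider a factored RDP with $m_a$ transition formulas for action $a$ and with $k$ reward formulas, each formula having a DFA with at most $n$ states. Suppose that every action is applicable after every possible history. For any choice of $m_a$-weights $c_a$, the size of the RDP is at most*

$$|O|\;n^k\prod_{a\in A}c_a(n)^{m_a}.$$

**Proof.** The automata for the transition formulas of one action form a rule set. Each reward formula forms a rule set together with its negation. For each proposition, take the two-state DFA that records its current value, together with the complement of that DFA. This is another rule set.

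Together, these rule sets govern the process. Apply Lemma 3.7, with the 2-weight $\sqrt{\cdot}$ for the last two kinds. Each reward formula contributes a factor of at most $n$. Each proposition contributes a factor of 2, and $2^{|\mathbb P_O|}=|O|$. $\square$

Thus the savings of Section 3 apply to each action separately, and they multiply.

The lower bounds on size already occur with one action and no reward formulas. Encode the observations of $M_f$ by $O(\log(m|\Sigma|))$ propositions, reading unused assignments as some fixed observation, and keep a single action. Each rule is a regular language, and so it is defined by an $\mathrm{LDL}_f$ formula [17]. The proof of Lemma 3.3 used only one action and no rewards, so it still applies. Here, as throughout, we measure a formula by the size of its DFA and not by its length.

The assumption that the actions are applicable cannot be dropped.

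**Observation 5.2.** *For all $m,n\ge2$, there is a factored RDP of size at least $(n-1)^m$ with two actions, fewer than $2m$ observations and no reward formulas. The first action has one formula, which is always true. The second has $m$ mutually exclusive formulas, each with an $n$-state DFA.*

Let the observations encode the letters of $[m]$, and let the first action produce a uniformly random letter. The $i$-th formula of the second action says that the last letter is $i$ and that the number of occurrences of $i$ is divisible by $n-1$. When it holds, that action produces $i$ again. The DFA for this formula has one state for each residue and one further accepting state.

Suppose two histories differ in the number of occurrences of $i$ modulo $n-1$. Appending a suitable positive number of $i$'s makes the second action applicable after exactly one of them. So all $(n-1)^m$ vectors of residues are inequivalent. Mutual exclusion alone therefore saves at most a factor $n/(n-1)$ per rule in the worst case.

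## 6. Conclusion

We determined how much the product construction for RDPs can be improved when the rules are exclusive and exhaustive. When the automata have $\lfloor m^\alpha\rfloor$ states, the worst-case saving per rule tends to $e^{\lceil\alpha\rceil}$. Minimizing the automata and keeping the reachable part of the product achieves this saving whenever the rules partition all histories. No equivalent POMDP or linear PSR, and no optimal controller, does better in the worst case.

We have not determined the shape of the transition between two steps. When $n/m^d$ tends to a positive constant, Lemma 3.10 and the construction with $d+1$ decks per team show that the limit points of $S(m,n)^{1/m}/n$ lie between $e^{-(d+1)}$ and $e^{-d}$. Also, our lower bound for controllers concerns exact optimality. It would be useful to know how much further the memory can be reduced when a small loss in value is acceptable.
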